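# No-Gap Second-Order Conditions for Stochastic Control via Local-Time Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order optimality conditions for stochastic control problems in which an adapted control with values in an arbitrary compact set acts on the drift. If the switching function is a sufficiently regular, non-degenerate Itô process, then the directional curvature functional of the admissible set is a quadratic form, whatever the shape of the control set. For bang-bang controls, which may switch infinitely often, it is an integral with respect to the local time of the switching function. We prove that quadratic growth is equivalent to the coercivity of the second variation augmented by this form, and to the existence of a bounded solution of a backward Riccati equation with a local-time term. This solution is also the Hessian of the local value function. Neither convexity nor a Markov structure is required.

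## 1. Introduction

The purpose of this paper is to decide when a solution of the stochastic maximum principle is a local minimizer. Our model problem is

$$
\begin{aligned}
\text{Minimize}\quad & \mathbb E\Big[\Phi(X_T)+\int_0^T \ell(t,X_t)+k(t,X_t)\cdot u_t+g(u_t)\,dt\Big]\\
\text{such that}\quad & dX_t=\big(b(t,X_t)+B(t,X_t)u_t\big)dt+\sigma(t,X_t)\,dW_t,\quad X_0=x_0,\\
& u \text{ is adapted},\quad u_t\in U .
\end{aligned}\tag{1.1}
$$

Here, $U\subset\mathbb R^m$ is compact and $g$ is bounded and lower semicontinuous. The remaining data are smooth in the state and may be random.

Let us explain the difficulty for $U=[-1,1]$ and $g=0$. The maximum principle then reads $\bar u=\operatorname{sgn}\varphi$ with a switching function $\varphi$. In a deterministic problem, $\varphi$ typically has finitely many simple zeros $t_j$, and one obtains second-order conditions by moving them. In the language of Christof and Wachsmuth [7], the admissible set has the curvature

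$$\int v^2\,d\Lambda\quad\text{in the direction } v\,d\Lambda,\qquad\text{where}\quad d\Lambda=\sum_j\frac{2\,\delta_{t_j}}{|\dot\varphi(t_j)|},\tag{1.2}$$

see [7, Theorem 6.11]. In a stochastic problem, $\varphi$ typically behaves like a Brownian motion, so there is no list of switching times. A pathwise analysis ignores adaptedness and gives the wrong answer. The abstract sufficient condition of [7] does not apply either, because there is no compactness with respect to the sample point. Both effects are visible in Example 6.8.

We show that (1.2) nevertheless has a stochastic counterpart for every $U$ and $g$. Put $\psi(y):=\max_{u\in U}(y\cdot u-g(u))$. The Hessian of this convex function is only a measure, but noise gives a meaning to

$$\Lambda_t=\int_0^t\nabla^2\psi(\varphi_s)\,ds .$$

The curvature in the direction $d\Lambda\,v$ is $\mathbb E\int v\cdot d\Lambda\,v$. Adding it to the second variation yields a necessary and a sufficient condition that differ only in the strictness of one inequality. The main step is a feedback construction that approximates *every* nearby admissible control by a direction $d\Lambda\,v$ of almost no greater cost. It replaces the compactness argument of the deterministic theory.

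We next comment on earlier work. For deterministic bang-bang and piecewise regular extremals, see [1, 2, 13]; Riccati equations with jumps at the switching times are treated in [13]. For partial differential equations, see [5, 7, 17]. Our definition of curvature and its estimation by duality come from [7, Definition 3.1, Lemma 6.8].

In the stochastic case, the classical sufficient conditions use convexity or a solution of the Hamilton–Jacobi–Bellman equation [18, Chapters 3, 5]. The second-order necessary conditions in [4, 11, 19] concern singular controls or directions in the usual critical cone. This cone is $\{0\}$ for a bang-bang control with $\varphi\ne0$ almost everywhere. We are not aware of earlier second-order conditions that decide the local optimality of such controls.

That time averaging along a noisy path smooths a function is the principle behind [6, 8]. Local times appear as derivatives of flows with discontinuous drift in [3]. For linear-quadratic problems without constraints, the solvability of the Riccati equation is deduced from coercivity in [16].

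The paper is organized as follows.

Section 2 fixes the notation and collects some inequalities for increasing processes.

In Section 3, we compute the curvature under an averaged differentiability condition (ADC) on $\varphi$. Section 4 derives no-gap conditions for an abstract objective.

In Section 5, we prove (ADC) for Itô processes whose noise is transversal to the kinks of $\psi$.

Section 6 treats (1.1). It contains our main result, Theorem 6.5, a sensitivity result and an example. Section 7 lists what remains open.

## 2. Notation, Standing Assumptions and Energy Inequalities

**Assumption 2.1 (Standing Assumptions).**

1. $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ satisfies the usual conditions, and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$.
2. $U\subset\mathbb R^m$ is non-empty and compact, and $g:U\to\mathbb R$ is bounded and lower semicontinuous.
3. $C$ is the set of progressively measurable $U$-valued processes, and $\bar u\in C$ is fixed.
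4. $\varphi$ is a progressively measurable $\mathbb R^m$-valued process with $\mathbb E\int_0^T|\varphi|\,dt<\infty$.

The function $\psi(y)=\max_{u\in U}(y\cdot u-g(u))$ is convex and Lipschitz. We fix a Borel selection $\hat u(y)$ of maximizers and note that $\hat u(y)\in\partial\psi(y)$. We call $\bar u$ an *extremal* if $\bar u_t$ is a maximizer for $y=\varphi_t$ almost everywhere.

The symbol $\lesssim$ hides constants that depend only on the data and on $(\bar u,\varphi)$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and, for a process $Y$,

$$Y^*:=\sup_t|Y_t|,\qquad \|Y\|_S:=\|Y^*\|_2,\qquad \|Y\|_\star:=\sup_t\big\|\mathbb E_t[Y_T-Y_t]\big\|_\infty .$$

Let $\mathcal M$ be the space of continuous adapted $\mathbb R^m$-valued processes $h$ with $h_0=0$ and $\|h\|_{\mathcal M}:=\|\operatorname{Var}(h)\|_2<\infty$, where $\operatorname{Var}$ is the total variation on $[0,T]$. For $u\in C$, we set

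$$h^u_t:=\int_0^t(u-\bar u)\,ds,\qquad A^u_t:=\int_0^t|u-\bar u|\,ds .$$

Thus $\|h^u\|_{\mathcal M}=\|A_T^u\|_2$ is the distance between $u$ and $\bar u$ in $L^2(\Omega;L^1(0,T))$, and $\|A^u\|_\star\le\|A_T^u\|_\infty$.

The following estimates are classical, cf. [9, Chapter VI].

**Lemma 2.2.** *Let $K$ be continuous, adapted and non-decreasing with $K_0=0$ and $\|K\|_\star<\infty$.*

1. *$\mathbb E\int Y\,dK\le\|K\|_\star\,\mathbb E Y^*$ for all adapted càdlàg $Y\ge0$.*
2. *$\mathbb E K_T^{j+1}\le(j+1)\|K\|_\star\,\mathbb E K_T^j$ for $j=0,1,\dots$*
3. *$\mathbb E(\int f\,dK)^2\le4\|K\|_\star\,\mathbb E\int f^2\,dK$ for all predictable $f\ge0$.*
4. *$\|D\|_S^2\lesssim\|D\|_\star\|D\|_{\mathcal M}+\|D\|_\star^2$ for all $D\in\mathcal M$.*

*Proof.* In (1), we may replace $Y$ by its running maximum. Then $\int Y\,dK=\int_{[0,T]}(K_T-K_t)\,dY_t$ with $Y_{0-}=0$. Under the expectation, the integrand can be replaced by its optional projection, which is at most $\|K\|_\star$. Taking $Y=K^j$ gives (2).

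For bounded $f$ and $Y=\int_0^\cdot f\,dK$, part (1) gives
$$\mathbb EY_T^2=2\mathbb E\int Yf\,dK\le2\big(\|K\|_\star\mathbb EY_T^2\big)^{1/2}\Big(\mathbb E\int f^2dK\Big)^{1/2}.$$
This and monotone convergence prove (3).

Finally, $\mathbb E|D_T|^2=2\mathbb E\int(D_T-D_t)\cdot dD_t\le2\|D\|_\star\|D\|_{\mathcal M}$ and $|D_t|\le|\mathbb E_tD_T|+\|D\|_\star$. Doob's inequality yields (4). ∎

## 3. The Curvature of the Set of Adapted Controls

In this section, $\bar u$ is an extremal. The first-order cost of a control $u$ is

$$\mathcal E(u):=\mathbb E\int_0^Te_t(u_t)\,dt,\qquad e_t(u):=g(u)-g(\bar u_t)-\varphi_t\cdot(u-\bar u_t)\ge0 .$$

**Definition 3.1.** The directional curvature functional is defined for $h\in\mathcal M$ by

$$Q_C(h):=\inf\Big\{\liminf_{j\to\infty}\frac{2\,\mathcal E(u_j)}{\tau_j^2}\ \Big|\ \tau_j\searrow0,\ u_j\in C,\ \frac{h_t^{u_j}}{\tau_j}\rightharpoonup h_t\text{ in }L^2(\Omega)\text{ for all }t\Big\}.$$

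To compute it, we shift the switching function by a constant $a\in\mathbb R^m$ and consider the controls $u^a:=\hat u(\varphi+a)$.

**Definition 3.2 (Averaged Differentiability Condition).** We say that (ADC) holds if there is a continuous, adapted, integrable process $\Lambda$ with values in the symmetric $m\times m$ matrices, with $\Lambda_0=0$ and positive semidefinite increments, such that

$$D^a:=h^{u^a}-\Lambda a\quad\text{satisfies}\quad\|D^a\|_\star=o(|a|)\quad\text{as }a\to0.\tag{ADC}$$

We assume (ADC) for the rest of this section and put $\lambda:=\operatorname{tr}\Lambda$. For $t\le s$, we have $|\mathbb E_t[\Lambda_s-\Lambda_t]a|\le(s-t)\operatorname{diam}U+2\|D^a\|_\star$. Choosing $a$ small shows that

$$\|\lambda\|_\star<\infty,\qquad\sup_{0\le s-t\le\delta}\big\|\mathbb E_t[\lambda_s-\lambda_t]\big\|_\infty\to0\quad\text{as }\delta\to0 .\tag{3.1}$$

Consequently, there is a bounded, continuous, non-decreasing function $\omega$ with $\omega(0)=0$ and $\|D^a\|_\star\le\omega(|a|)|a|$ for all $a\neq0$.

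The role of the critical cone is played by

$$\mathcal K:=\Big\{h=\int_0^\cdot d\Lambda\,v\ \Big|\ v\text{ predictable},\ Q(h):=\mathbb E\int_0^Tv\cdot d\Lambda\,v<\infty\Big\}.$$

Write $d\Lambda=\Lambda'd\lambda$ with a predictable $0\le\Lambda'\le\mathrm{Id}$. The map $h\mapsto(\Lambda')^{1/2}v$ identifies $(\mathcal K,Q^{1/2})$ with a closed subspace of $L^2(d\lambda\,d\mathbb P)$. Hence $\mathcal K$ is a Hilbert space, and the elements generated by simple predictable $v$ are dense. Lemma 2.2(3) gives

$$\|h\|_{\mathcal M}^2\lesssim Q(h)\qquad\forall h\in\mathcal K .\tag{3.2}$$

Our estimates rest on the conjugate of $e_t$,

$$F_t(a):=\max_{u\in U}\big(a\cdot(u-\bar u_t)-e_t(u)\big)=\psi(\varphi_t+a)-\psi(\varphi_t)-a\cdot\bar u_t\ge0 .\tag{3.3}$$

The maximum is attained at $u^a_t$. The next lemma takes the place of the Taylor-like expansion of the $L^1$-norm in [7, Lemma 6.7].

**Lemma 3.3.** *Every bounded $v\in\mathcal M$ satisfies*

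$$\Big|\mathbb E\int_0^TF_t(v_t)\,dt-\frac12\mathbb E\int_0^Tv\cdot d\Lambda\,v\Big|\le\mathbb E\big[\omega(v^*)\,v^*\operatorname{Var}(v)\big].$$

*Proof.* Let $Z_t(a):=\int_t^TF_s(a)\,ds-\frac12a\cdot(\Lambda_T-\Lambda_t)a$. For $a_0,a_1\in\mathbb R^m$ and $a_\theta:=a_0+\theta(a_1-a_0)$, the inclusion $\hat u\in\partial\psi$ gives

$$Z_t(a_1)-Z_t(a_0)=\int_0^1(a_1-a_0)\cdot\big(D_T^{a_\theta}-D_t^{a_\theta}\big)\,d\theta .$$

With $r:=\max(|a_0|,|a_1|)$, it follows that

$$\big|\mathbb E_t[Z_t(a_1)-Z_t(a_0)]\big|\le\omega(r)\,r\,|a_1-a_0|.\tag{3.4}$$

This extends to $\mathcal F_t$-measurable $a_0,a_1$ with finitely many values, and by dominated convergence to bounded ones.

Take a partition $0=t_0<\dots<t_n=T$ and replace $v$ by $v_{t_j}$ on $[t_j,t_{j+1})$. Since $v_0=0$, the difference in the assertion becomes
$$\sum_{j\ge1}\mathbb E\big[Z_{t_j}(v_{t_j})-Z_{t_j}(v_{t_{j-1}})\big].$$
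We apply (3.4) to each term and refine the partition. ∎

A first consequence is quadratic growth of the first-order cost. Here, adaptedness is essential.

**Lemma 3.4.** *We have $\|A^u_T\|_2^2\lesssim\mathcal E(u)$ for all $u\in C$.*

*Proof.* Write $A=A^u$, let $\mathbf e_i$ be the unit vectors, and let $\delta>0$. By (3.3),

$$\frac{\delta}{\sqrt m}A_t|u_t-\bar u_t|\le e_t(u_t)+\sum_{i,\pm}F_t(\pm\delta A_t\mathbf e_i).$$

We integrate and use Lemmas 3.3 and 2.2(1). This gives $\delta\,\mathbb EA_T^2\lesssim\mathcal E(u)+\delta^2\,\mathbb EA_T^2$. Now choose $\delta$ small. ∎

We come to the central estimate. Note that it is uniform in $u$.

**Proposition 3.5.** *For every $\delta>0$, there is an $\varepsilon>0$ such that each $u\in C$ with $\|A^u\|_\star\le\varepsilon$ admits an $h\in\mathcal K$ with*

$$\tfrac12Q(h)\le(1+\delta)\,\mathcal E(u),\qquad\|h^u-h\|_S^2\le\delta\,\mathcal E(u).$$

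*Proof.* We let $h$ track $h^u$ with the feedback gain $N:=6/\delta$. That is, we solve pathwise the linear equation

$$dh=d\Lambda\,v,\qquad v=N(h^u-h),\qquad h_0=0 .$$

Its solution is continuous and adapted. The chain rule and (3.3) yield

$$\frac{|v_t|^2}{2N}+\int_0^tv\cdot d\Lambda\,v=\int_0^tv\cdot(u-\bar u)\,ds\le\int_0^Te_s(u_s)+F_s(v_s)\,ds .\tag{3.5}$$

Abbreviate $A:=A^u_T$, $\mathcal E:=\mathcal E(u)$ and $Q:=Q(h)$. The equality in (3.5) implies $v^*\le2NA$. In particular, $v$ is bounded and $h\in\mathcal K$. Since $\operatorname{Var}(v)\le N(A+\operatorname{Var}(h))$, the error term of Lemma 3.3 is at most

$$2N^2\,\|\omega(2NA)A\|_2\,\big(\|A\|_2+\|h\|_{\mathcal M}\big).\tag{3.6}$$

Lemma 2.2(2) gives $\mathbb EA^3\le3\varepsilon\,\mathbb EA^2$. Distinguishing $A\le\sqrt\varepsilon$ and $A>\sqrt\varepsilon$, we obtain

$$\|\omega(2NA)A\|_2^2\le\big(\omega(2N\sqrt\varepsilon)^2+3\sqrt\varepsilon\,\sup\omega^2\big)\|A\|_2^2 .$$

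By Lemma 3.4 and (3.2), the quantity (3.6) is therefore at most $\rho(\mathcal E+Q)$, where $\rho$ is independent of $u$ and tends to zero with $\varepsilon$. Now (3.5) and Lemma 3.3 show that

$$\max\Big(Q,\ \frac{\|v\|_S^2}{2N}\Big)\le\mathcal E+\frac12Q+\rho(\mathcal E+Q).\tag{3.7}$$

Hence $\frac12Q\le\frac{1+\rho}{1-2\rho}\mathcal E$. For small $\varepsilon$, this proves the first claim and bounds the right-hand side of (3.7) by $3\mathcal E$. Thus $\|h^u-h\|_S^2=N^{-2}\|v\|_S^2\le6\mathcal E/N=\delta\mathcal E$. ∎

For the converse approximation, let $u^{[r]}$ denote the control that follows $u$ until $A^u$ reaches the level $r$ and equals $\bar u$ afterwards. Then $\mathcal E(u^{[r]})\le\mathcal E(u)$, and $u^{[r]}=u$ outside the event $\{A_T^u\ge r\}$.

**Lemma 3.6.** *For each $h\in\mathcal K$, there are controls $u_\tau\in C$ with $A^{u_\tau}_T\le\sqrt\tau$ and*

$$\lim_{\tau\searrow0}\|\tau^{-1}h^{u_\tau}-h\|_S=0,\qquad\limsup_{\tau\searrow0}\tau^{-2}\mathcal E(u_\tau)\le\tfrac12Q(h).$$

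*Proof.* By (3.3), $e_t(u_t^a)=a\cdot(u^a_t-\bar u_t)-F_t(a)$. Hence (ADC) and (3.4) give, for $s<t$ and $E\in\mathcal F_s$,

$$\mathbb E\Big[1_E\int_s^te(u^a)\,dr\Big]=\frac12\mathbb E\big[1_E\,a\cdot(\Lambda_t-\Lambda_s)a\big]+o(|a|^2).\tag{3.8}$$

Lemma 3.4 then shows $\|D^a\|_{\mathcal M}=O(|a|)$, and Lemma 2.2(4) shows $\|D^a\|_S=o(|a|)$.

By a diagonal argument, it suffices to consider $dh=d\Lambda\,v$ with $v=\sum_ja_j1_{(s_j,t_j]\times E_j}$, where $E_j\in\mathcal F_{s_j}$, $a_j\ne0$, and the finitely many rectangles are disjoint. Let $w_\tau$ equal $u^{\tau a_j}$ on the $j$-th rectangle and $\bar u$ elsewhere. By the first paragraph, $w_\tau$ has both limit properties. Lemma 3.4 gives $\mathbb P(A_T^{w_\tau}\ge\sqrt\tau)=O(\tau)$. Therefore, $u_\tau:=w_\tau^{[\sqrt\tau]}$ has them as well. ∎

**Theorem 3.7 (Formula for the Curvature).** *Under (ADC), we have $Q_C=Q$ on $\mathcal K$ and $Q_C=+\infty$ on $\mathcal M\setminus\mathcal K$.*

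*Proof.* Lemma 3.6 gives $Q_C\le Q$ on $\mathcal K$. Conversely, let $u_j,\tau_j$ be as in Definition 3.1 with $\mathcal E(u_j)=O(\tau_j^2)$. By Lemma 3.4, passing to $u_j^{[\sqrt{\tau_j}]}$ changes $h^{u_j}/\tau_j$ by a process that is bounded in $\|\cdot\|_S$ and vanishes outside events whose probability tends to zero. The weak limits are thus unchanged.

Proposition 3.5 now provides $h_j\in\mathcal K$ with $(h_j)_t\rightharpoonup h_t$ for all $t$ and $Q(h_j)\le2\tau_j^{-2}\mathcal E(u_j)+o(1)$. Weak compactness in $\mathcal K$ and (3.2) yield $h\in\mathcal K$ and $Q(h)\le\liminf Q(h_j)$. ∎

## 4. Second-Order Conditions for an Abstract Objective

We now consider the problem

$$\text{Minimize}\quad I(u):=J(u)+\mathbb E\int_0^Tg(u_t)\,dt\qquad\text{such that}\quad u\in C .\tag{P}$$

Throughout this section, $J:C\to\mathbb R$ is subject to the following requirement.

**Assumption 4.1.** There is a quadratic form $h\mapsto J''h^2$ on $\mathcal M$ such that

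$$J(u)=J(\bar u)-\mathbb E\int_0^T\varphi\cdot(u-\bar u)\,dt+\frac12J''(h^u)^2+o\big(\|A^u_T\|_2^2\big)\quad\text{as }\|A^u\|_\star\to0,\tag{4.1}$$

$$|J''h_1^2-J''h_2^2|\lesssim\|h_1-h_2\|_S\,\big(\|h_1\|_{\mathcal M}+\|h_2\|_{\mathcal M}\big)\qquad\forall h_1,h_2\in\mathcal M .\tag{4.2}$$

The growth condition of interest is

$$I(u)\ge I(\bar u)+\frac c2\,\mathbb E\Big(\int_0^T|u-\bar u|\,dt\Big)^2\qquad\forall u\in C\text{ with }A_T^u\le\varepsilon\text{ a.s.}\tag{4.3}$$

We call $\bar u$ a *local minimizer* if (4.3) holds with $c=0$ and some $\varepsilon>0$. Remark 6.7 explains this choice of neighborhoods.

**Theorem 4.2 (First-Order Condition).** *Every local minimizer is an extremal.*

*Proof.* Split $[0,T]$ into $n$ equal intervals. Let $u_j$ equal $\hat u(\varphi)$ on the $j$-th interval and $\bar u$ elsewhere. Summing the inequalities $I(u_j)\ge I(\bar u)$ and using (4.1) and (4.2), we get
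$$\mathbb E\int_0^T\big(\varphi\cdot\bar u-g(\bar u)-\psi(\varphi)\big)\,dt\ge-O(1/n).$$
The integrand is non-positive, so it vanishes. ∎

In the next three theorems, $\bar u$ is an extremal satisfying (ADC). With $\inf\emptyset=+\infty$, we set

$$\mu:=\inf\{Q(h)+J''h^2\mid h\in\mathcal K,\ Q(h)=1\}.$$

**Theorem 4.3 (Necessary Condition).** *If (4.3) holds with $c\ge0$ and $\varepsilon>0$, then*
$$Q(h)+J''h^2\ge c\,\|h\|_{\mathcal M}^2\qquad\forall h\in\mathcal K .$$

*Proof.* Insert the controls $u_\tau$ of Lemma 3.6 into (4.3), use (4.1), and divide by $\tau^2$. By Lemma 3.4, $h^{u_\tau}/\tau$ is bounded in $\mathcal M$. Thus (4.2) gives $J''(h^{u_\tau}/\tau)^2\to J''h^2$. It remains to note that $\|\cdot\|_{\mathcal M}$ is lower semicontinuous with respect to $\|\cdot\|_S$ by Fatou's lemma. ∎

**Theorem 4.4 (Sufficient Condition).** *For every $\theta<\min(\mu,1)$, there is an $\varepsilon>0$ with*

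$$I(u)\ge I(\bar u)+\theta\,\mathcal E(u)\qquad\forall u\in C\text{ with }\|A^u\|_\star\le\varepsilon .\tag{4.4}$$

*Proof.* Let $\mu':=\min(\mu,1)$, so that $J''h^2\ge-(1-\mu')Q(h)$ on $\mathcal K$. Given $\delta\in(0,1)$, choose $h$ as in Proposition 3.5. By (4.2), (3.2) and Lemma 3.4, we have $|J''(h^u)^2-J''h^2|\lesssim\sqrt\delta\,\mathcal E(u)$. With (4.1), this gives

$$I(u)-I(\bar u)\ge\big(1-(1-\mu')(1+\delta)-O(\sqrt\delta)-o(1)\big)\,\mathcal E(u)$$

as $\varepsilon\to0$. We choose first $\delta$ and then $\varepsilon$ small. ∎

**Theorem 4.5 (No-Gap Condition).** *If $\bar u$ is a local minimizer, then $\mu\ge0$. Moreover, the following are equivalent:*

1. *(4.3) holds for some $c,\varepsilon>0$;*
2. *$\mu>0$;*
3. *(4.4) holds for some $\theta,\varepsilon>0$.*

*Proof.* The first claim is Theorem 4.3 with $c=0$. If $c>0$, then the same theorem and (4.2) give $|J''h^2|\lesssim c^{-1}(Q(h)+J''h^2)$. Hence $Q(h)\lesssim(1+c^{-1})(Q(h)+J''h^2)$, which is (2). Theorem 4.4 shows that (2) implies (3), and Lemma 3.4 shows that (3) implies (1). ∎

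**Remark 4.6.**

1. No semicontinuity of $J''$ is required, and no polyhedricity or second-order regularity of $U$.
2. If $U$ is convex and $g$ is strongly convex, then (4.4) implies quadratic growth in $L^2(\Omega\times(0,T))$. Problems with and without a Tikhonov term are thus covered by the same theorem.
3. The objective need not obey a dynamic programming principle. Suppose that $J_1,\dots,J_n$ satisfy Assumption 4.1 and that their switching functions are Itô processes with square integrable data. Integration by parts bounds their first derivatives by a multiple of $\|h\|_S$. By the chain rule, every $C^2$-function of $J_1,\dots,J_n$ satisfies Assumption 4.1 as well. Mean-variance objectives are of this form.

## 5. How to Verify the Condition (ADC)

We now show that (ADC) is a consequence of non-degenerate noise. Let $\bar u$ be an extremal and suppose that

$$d\varphi=\alpha\,dt+dM,\qquad d\langle M\rangle=\Sigma\,dt,\qquad\Big\|\int_0^\cdot|\alpha|^2ds\Big\|_\star<\infty,\tag{5.1}$$

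where $M$ is a continuous local martingale. We assume that $\Sigma$ is adapted, bounded and continuous, and that

$$\mathbb E_t|\Sigma_s-\Sigma_t|^\kappa\lesssim(s-t)^\gamma\quad(t\le s)\qquad\text{for some }\kappa>1,\ \gamma>\tfrac12 .\tag{5.2}$$

For instance, (5.2) holds for large $\kappa$ if $\Sigma$ is a Hölder continuous function of time and of an Itô process with bounded coefficients. We denote by $\psi^\delta$ the standard mollification of $\psi$ with radius $\delta$.

**Theorem 5.1.** *Assume (5.1) and (5.2). Suppose that, in the sense of distributions,*

$$\nabla^2\psi=\chi+\sum_{l=1}^L\zeta_l\,\nabla^2(\psi_l\circ\Pi_l).$$

*Here, $\chi$ is bounded and uniformly continuous, $\zeta_l\in C_b^2(\mathbb R^m)$, $\Pi_l:\mathbb R^m\to\mathbb R^{m_l}$ is linear, and $\psi_l$ is convex and Lipschitz. Suppose further that, for some $c_0>0$,*

$$\Pi_l\Sigma_t\Pi_l^\top\ge c_0\,\mathrm{Id}\qquad\text{whenever }\operatorname{dist}(\varphi_t,\operatorname{supp}\zeta_l)\le c_0 .$$

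*Then (ADC) holds, and $\Lambda=\lim_{\delta\to0}\int_0^\cdot\nabla^2\psi^\delta(\varphi_s)\,ds$ with respect to $\|\cdot\|_S$.*

The proof freezes the covariance as in [10] and sums over dyadic scales as in [12]. Convexity supplies the bound that makes the sum converge.

*Proof.* **Step 1 (A Single Term).** Fix $l$ and omit this index. Let $\phi$ be a mollification of $\psi_l$, let $|a|\le c_0$, and set

$$y:=\varphi+a,\qquad K^a:=\int_0^\cdot\zeta(y_s)\nabla^2\phi(\Pi y_s)\,ds .$$

We claim that $a\mapsto K^a$ has a modulus of continuity in $\|\cdot\|_\star$ that does not depend on the mollification.

Let $\mathcal P_\Xi$ denote convolution with the centered Gaussian of covariance $\Xi$. Let $\hat\Sigma$ be the projection of $\Pi\Sigma\Pi^\top$ onto $\{\Xi\ge c_0\mathrm{Id}\}$. It satisfies (5.2) and equals $\Pi\Sigma\Pi^\top$ when $y\in\operatorname{supp}\zeta$. Choose $c_1$ with $\hat\Sigma\le c_1\mathrm{Id}$. For $r\in(0,1]$, put

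$$Y^r_s:=\zeta(y_s)\big(\mathcal P_{r\hat\Sigma_s}\nabla^2\phi\big)(\Pi y_s),\qquad\pi_s:=1_{\operatorname{supp}\zeta}(y_s)\big(\Delta\mathcal P_{4c_1r\mathrm{Id}}\phi\big)(\Pi y_s)\ge0 .$$

Since $\phi$ is Lipschitz, $|Y^r|+\pi\lesssim r^{-1/2}$. Itô's formula for the convex Lipschitz function $\mathcal P_{4c_1r\mathrm{Id}}\phi$ gives $\mathbb E_t\int_t^T\pi\,ds\lesssim1$. By Hölder's inequality, every process $f$ therefore satisfies

$$\mathbb E_t\int_t^T|f|\,\pi\,ds\lesssim r^{-1/(2\varrho)}\Big(\mathbb E_t\int_t^T|f|^\varrho ds\Big)^{1/\varrho},\qquad\varrho\in\{2,\kappa\}.\tag{5.3}$$

Convexity also gives $|\nabla^2\phi|\le\Delta\phi$. Comparing Gaussian kernels, we obtain

$$|\nabla^j\mathcal P_\Xi\nabla^2\phi|\lesssim r^{-j/2}\,\Delta\mathcal P_{4c_1r\mathrm{Id}}\phi\qquad\text{for }j\le2,\quad c_0r\,\mathrm{Id}\le\Xi\le2c_1r\,\mathrm{Id}.$$

For $s\le T-r$, apply Itô's formula to
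$$[0,r]\ni\rho\mapsto\zeta(y_{s+\rho})\big(\mathcal P_{(2r-\rho)\hat\Sigma_s}\nabla^2\phi\big)(\Pi y_{s+\rho}).$$
At $\rho=r$, replace $\hat\Sigma_s$ by $\hat\Sigma_{s+r}$. Using $\partial_\Xi\mathcal P_\Xi=\frac12\nabla^2\mathcal P_\Xi$ in both steps, we find

$$\big|\mathbb E_sY^r_{s+r}-Y_s^{2r}\big|\lesssim\mathbb E_s\Big[|\hat\Sigma_{s+r}-\hat\Sigma_s|\,\pi_{s+r}+\int_0^r\Big(\frac{|\hat\Sigma_{s+\rho}-\hat\Sigma_s|}{r}+\frac{1+|\alpha_{s+\rho}|}{\sqrt r}\Big)\pi_{s+\rho}\,d\rho\Big].$$

We integrate over $s\in[t,T-r]$, apply $\mathbb E_t$, and use (5.1)–(5.3). The time intervals that are left over contribute $O(r^{1/2})$. Hence

$$\Big\|\int_0^\cdot(Y^r-Y^{2r})\,ds\Big\|_\star\lesssim r^\beta,\qquad\beta:=\min\Big(\frac{\gamma-1/2}{\kappa},\frac14\Big)>0.$$

Summation over $r/2,r/4,\dots$ yields $\|K^a-\int_0^\cdot Y^rds\|_\star\lesssim r^\beta$. Since $Y^r$ is Lipschitz in $a$ with constant $O(1/r)$, we arrive at $\|K^a-K^{a'}\|_\star\lesssim r^\beta+|a-a'|/r$. This proves the claim.

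**Step 2 (Construction of $\Lambda$).** We sum over $l$, add the term $\chi$, average over $a$ and $a'$ against mollifiers, and then let the mollification of the $\psi_l$ tend to zero. For $\Lambda^{\delta,a}:=\int_0^\cdot\nabla^2\psi^\delta(\varphi+a)\,ds$ and small parameters, this gives

$$\|\Lambda^{\delta,a}-\Lambda^{\delta',a'}\|_\star\le\omega_0(\delta+\delta'+|a-a'|)\tag{5.4}$$

with a modulus of continuity $\omega_0$. Fixing $\delta'$ shows that the non-decreasing processes $\Lambda^{\delta,a}$ are bounded in $\|\cdot\|_\star$. By Lemma 2.2(2) and (4), $\Lambda^{\delta,0}$ converges in $\|\cdot\|_S$ to a continuous, adapted, non-decreasing $\Lambda$. Integrating (5.4) along the segment from $0$ to $a$ gives

$$\Big\|\int_0^\cdot\big(\nabla\psi^\delta(\varphi+a)-\nabla\psi^\delta(\varphi)\big)ds-\Lambda a\Big\|_\star\le|a|\,\omega_0(\delta+|a|).\tag{5.5}$$

The bound on $\Lambda^{\delta,a}$ also implies, for small $a$ and $\tau$,

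$$\mathbb E\int_0^T\psi(\varphi+a+\tau\mathbf e_i)+\psi(\varphi+a-\tau\mathbf e_i)-2\psi(\varphi+a)\,dt\lesssim\tau^2 .$$

Dividing by $\tau$ and letting $\tau\searrow0$, we see that the convex function $\psi$ has all partial derivatives, and hence is differentiable, at $\varphi_t+a$ almost everywhere. At such points, the maximizer is unique and is the limit of $\nabla\psi^\delta$. Letting $\delta\to0$ in (5.5) proves (ADC). ∎

**Corollary 5.2.** *Under (5.1) and (5.2), each of the following implies (ADC).*

1. *$\Sigma\ge c_0\mathrm{Id}$. Here, $U$ and $g$ are arbitrary.*
2. *$U$ is the Euclidean unit ball, $g=0$, and $\Sigma_t\ge c_0\mathrm{Id}$ whenever $|\varphi_t|\le c_0$.*
3. *$U=[-1,1]^m$, $g=0$, and $\Sigma^{ii}_t\ge c_0$ whenever $|\varphi^i_t|\le c_0$. In this case, $\Lambda$ is diagonal and*
$$d\Lambda^{ii}=\frac{2\,dL^i}{\Sigma^{ii}},\tag{5.6}$$
*where $L^i$ is the local time of $\varphi^i$ at zero.*

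*Proof.* In (1), take $\zeta=1$ and $\Pi=\mathrm{Id}$. In (2), $\psi(y)=|y|$, and we use a cut-off near the origin. In (3), $\psi(y)=\sum_i|y_i|$, and we use $\Pi_iy=y_i$ with cut-offs near $\{y_i=0\}$. As $\varphi^i$ spends no time at zero, its local time is continuous in the level at zero. The occupation times formula then gives (5.6), see [15, Chapter VI]. ∎

Formula (5.6) is the stochastic form of (1.2). It imposes no condition on common zeros of different components of $\varphi$.

## 6. Controlled Diffusions

We return to (1.1), with states in $\mathbb R^n$, and denote the state of $\bar u$ by $\bar X$. Let $\mathcal I$ be the algebra of bounded processes $Y$ with $dY=\alpha\,dt+\beta\,dW$ and $\|\int_0^\cdot(|\alpha|^2+|\beta|^2)\,ds\|_\star<\infty$.

**Assumption 6.1 (Standing Assumptions for This Section).**

1. The filtration is the augmented filtration of a finite-dimensional Brownian motion $W$. The data are progressively measurable ($\Phi$ is $\mathcal F_T$-measurable) and of class $C^3$ in $x$. They and their first derivatives are square integrable at $x=0$.
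2. The function $B$, the $x$-derivatives of orders $1,2,3$ of $b,B,\sigma,k$, and those of orders $2,3$ of $\ell,\Phi$ are bounded.
3. Either (a) $\ell_x$ and $\Phi_x$ are bounded, or (b) $b,\sigma$ are affine in $x$ and $B$ does not depend on $x$.
4. The entries of $B$, $B_x$ and $k_x$, evaluated along $\bar X$, belong to $\mathcal I$.

The last item holds if these functions are constant. It also holds if they are deterministic and of class $C_b^{1,2}$ and $b,\sigma$ are bounded. No ellipticity of $\sigma$ is assumed.

### 6.1. Expansion of the Objective

Let $f:=b+Bu$ and $H(t,x,u):=p_t\cdot f+q_t:\sigma+\ell+k\cdot u$, where $(p,q)$ solves the adjoint equation

$$dp=-H_x\,dt+q\,dW,\qquad p_T=\Phi_x .$$

Here and below, functions without arguments are evaluated along $(\bar X,\bar u)$. We set

$$\varphi:=-H_u=-(B^\top p+k),\qquad S:=H_{xu}\in\mathbb R^{n\times m}.$$

In case (a), the standard estimate for backward equations gives $|p_t|^2+\mathbb E_t\int_t^T|q|^2ds\lesssim1$, and we put $w:=1+|q|$. In case (b), we put $w:=1$. In both cases, $S$ has entries in $\mathcal I$ and $\|\int_0^\cdot w\,ds\|_\star<\infty$. Moreover, the second and third $x$-derivatives of $H$ are $O(w)$, and the first two $x$-derivatives of $H_u$ are bounded.

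We also vary the initial state and write $I(\eta,u)$ for the cost of $u$ with $X_0=x_0+\eta$. For $h\in\mathcal M$, let $z$ solve

$$dz=f_xz\,dt+\sum_j\sigma_x^jz\,dW^j+B\,dh,\qquad z_0=\eta,\tag{6.1}$$

and define

$$\Gamma(\eta,h):=\mathbb E\Big[z_T\cdot\Phi_{xx}z_T+\int_0^Tz\cdot H_{xx}z\,dt+2\int_0^Tz\cdot S\,dh\Big],\qquad J''h^2:=\Gamma(0,h).\tag{6.2}$$

**Lemma 6.2.** *For $u\in C$ and $\eta\in\mathbb R^n$, put $N:=|\eta|+A^u_T$. Then*

$$\Big|I(\eta,u)-I(0,\bar u)-p_0\cdot\eta-\mathcal E(u)-\tfrac12\Gamma(\eta,h^u)\Big|\lesssim\|N\|_2\|N^2\|_2.\tag{6.3}$$

*Moreover, for $h_1,h_2\in\mathcal M$,*

$$|\Gamma(\eta,h_1)-\Gamma(\eta,h_2)|\lesssim\|h_1-h_2\|_S\big(|\eta|+\|h_1\|_{\mathcal M}+\|h_2\|_{\mathcal M}\big).\tag{6.4}$$

*In particular, Assumption 4.1 holds.*

*Proof.* Let $\xi:=X-\bar X$, and let $z$ belong to $(\eta,h^u)$. The Burkholder–Davis–Gundy and Gronwall inequalities give $\|\xi^*\|_r+\|z^*\|_r\lesssim\|N\|_r$ for $r=2,4$. The difference $\xi-z$ solves a linear equation with sources $O(|\xi|^2+|\xi||u-\bar u|)$ in the drift and $O(|\xi|^2)$ in the diffusion. Hence $\|\xi-z\|_S\lesssim\|N^2\|_2$.

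Itô's formula for $p\cdot\xi$ yields the identity

$$I(\eta,u)-I(0,\bar u)=p_0\cdot\eta+\mathcal E(u)+\mathbb E\Big[r(\xi_T)+\int_0^Tr_t(\xi_t,u_t)\,dt\Big],\tag{6.5}$$

where
$$r(x):=\Phi(\bar X_T+x)-\Phi-\Phi_x\cdot x,\qquad r_t(x,u):=H(t,\bar X_t+x,u)-H(t,\bar X_t,u)-H_x\cdot x .$$
We have $r_t(0,u)=0$ and

$$
\begin{aligned}
|\partial_xr_t(x,u)|&\lesssim w_t|x|+|u-\bar u_t|,\\
\big|r_t(x,u)-\tfrac12x\cdot H_{xx}x-x\cdot S(u-\bar u_t)\big|&\lesssim w_t|x|^3+|x|^2|u-\bar u_t| .
\end{aligned}\tag{6.6}
$$

Analogous bounds hold for $r$. Lemma 2.2(1) removes the weight $w$. The left-hand side of (6.3) is thus bounded by a multiple of
$$\mathbb E\big[\big((\xi^*)^2+(\xi-z)^*\big)\big(\xi^*+z^*+N\big)\big],$$
and (6.3) follows. For $\eta=0$, Lemma 2.2(2) gives $\|N^2\|_2\le\sqrt{12}\,\|A^u\|_\star\|N\|_2$, which proves (4.1).

For $Y\in\mathcal I$, integration by parts, Doob's inequality and Lemma 2.2(1) show that $\|\int_0^\cdot Y\,dh\|_S\lesssim\|h\|_S$. Let $z_i$ belong to $(\eta,h_i)$ and put $G:=\int_0^\cdot S\,d(h_1-h_2)$. Then
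$$\|z_1-z_2\|_S+\|G\|_S\lesssim\|h_1-h_2\|_S .$$
This bounds all terms in (6.4) except $\mathbb E\int z_2\cdot dG$. For the latter, we use

$$\mathbb E\int_0^Tz_2\cdot dG=\mathbb E\Big[(z_2)_T\cdot G_T-\int_0^TG\cdot(f_xz_2\,dt+B\,dh_2)\Big].\qquad∎$$

We shall also split a control at a stopping time $\vartheta\le T$. Let $u'$ equal $u$ up to $\vartheta$ and $\bar u$ afterwards. Let $u''$ equal $\bar u$ up to $\vartheta$ and $u$ afterwards. Denote by $\xi,\xi',\xi''$ the state deviations for $(\eta,u)$, $(\eta,u')$, $(0,u'')$, and set

$$E:=\{\vartheta<T\},\qquad\iota:=\|1_E\,\xi_\vartheta\|_2 .$$

**Lemma 6.3.** *We have $\big\|1_E\sup_{t\ge\vartheta}(|\xi_t-\xi''_t|+|\xi'_t|)\big\|_2\lesssim\iota$ and*

$$\big|I(\eta,u)-I(\eta,u')-I(0,u'')+I(0,\bar u)\big|\lesssim\iota\,\big(\iota+\|A_T^{u''}\|_2\big).$$

*Proof.* The first bound is the Lipschitz dependence of the state on its value at $\vartheta$. For the second, we apply (6.5) to the three pairs. We have $\mathcal E(u)=\mathcal E(u')+\mathcal E(u'')$, as well as $\xi=\xi'$ and $\xi''=0$ on $[0,\vartheta]$. What remains is

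$$\mathbb E\,1_E\Big[r(\xi_T)-r(\xi''_T)-r(\xi'_T)+\int_\vartheta^Tr_t(\xi,u)-r_t(\xi'',u)-r_t(\xi',\bar u)\,dt\Big].$$

Now use (6.6), the first bound, $\|\xi''\|_S\lesssim\|A_T^{u''}\|_2$, and Lemma 2.2(1). ∎

### 6.2. A Riccati Equation and the Main Result

From now on, $\bar u$ is an extremal satisfying (ADC). With $\Theta:=PB+S$, consider the backward equation

$$
\begin{aligned}
-dP={}&\Big(f_x^\top P+Pf_x+\sum_j\big(\sigma_x^{j\top}P\sigma_x^j+\sigma_x^{j\top}R^j+R^j\sigma_x^j\big)+H_{xx}\Big)dt\\
&-\Theta\,d\Lambda\,\Theta^\top-\sum_jR^j\,dW^j,\qquad P_T=\Phi_{xx}.
\end{aligned}\tag{R}
$$

A *bounded solution* is a pair of adapted, symmetric matrix processes such that $P$ is continuous and bounded and $R$ is square integrable. Without the term containing $\Lambda$, (R) is the second adjoint equation of Peng [14].

**Proposition 6.4.** *Equation (R) has a bounded solution on $[0,T]$ if and only if $\mu>0$. In this case,*

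$$\eta\cdot P_0\eta=\min_{h\in\mathcal K}\big(Q(h)+\Gamma(\eta,h)\big),\tag{6.7}$$

*and the minimizer $h_\eta$ is given by the feedback law $dh_\eta=-d\Lambda\,\Theta^\top z$.*

*Proof.* **Step 1 (Completing the Square).** Let $(P,R)$ be a bounded solution on $[t,T]$. Constants in this step may depend on $P$. Itô's formula for $|P|^2$ shows that $\|\int_t^\cdot|R|^2ds\|_\star<\infty$.

Let $\eta\in L^2(\mathcal F_t)$, and let $h\in\mathcal K$ vanish on $[0,t]$. Define $z$ and $\Gamma_t(\eta,h)$ by (6.1) and (6.2) with initial time $t$. Itô's formula for $z\cdot Pz$ gives

$$Q(h)+\Gamma_t(\eta,h)=\mathbb E[\eta\cdot P_t\eta]+Q(\tilde h),\qquad d\tilde h:=dh+d\Lambda\,\Theta^\top z\ \text{ on }[t,T].\tag{6.8}$$

The stochastic integrals have mean zero by the Burkholder–Davis–Gundy inequality and Lemma 2.2(1).

Conversely, let $\tilde h$ be given and insert $dh=d\tilde h-d\Lambda\,\Theta^\top z$ into (6.1). By (3.1) and Lemma 2.2(1) and (3), the Picard iteration is a contraction in $\|\cdot\|_S$ on all sufficiently short intervals. Hence there is a unique solution, and $\|z\|_S\lesssim\|\eta\|_2+\|\tilde h\|_{\mathcal M}$. In particular, $\tilde h=0$ is possible. So the left-hand side of (6.8) has the minimum $\mathbb E[\eta\cdot P_t\eta]$.

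For $t=0$ and $\eta=0$, we further obtain
$$Q(h)\lesssim Q(\tilde h)+\|z\|_S^2\lesssim Q(\tilde h)=Q(h)+J''h^2 .$$
Thus a bounded solution on $[0,T]$ yields $\mu>0$ and (6.7).

**Step 2 (An A Priori Bound).** Let $\mu>0$. By linearity of (6.1),

$$|\Gamma_t(\eta,h)-J''h^2|\lesssim\|\eta\|_2\big(\|\eta\|_2+Q(h)^{1/2}\big).$$

The infimum of $Q(h)+\Gamma_t(\eta,h)$ therefore lies between $-M_0\|\eta\|_2^2$ and $M_0\|\eta\|_2^2$, where $M_0$ is independent of $t$. By Step 1, every bounded solution on an interval $[t,T]$ satisfies $-M_0\mathrm{Id}\le P_t\le M_0\mathrm{Id}$.

**Step 3 (Continuation).** Consider an interval $[t_1-\delta,t_1]$ and a terminal value obeying this bound. Given a bounded, continuous, adapted, symmetric $\hat P$, replace $\Theta$ in (R) by $\hat\Theta:=\hat PB+S$. This produces a linear backward equation with the source $dK:=H_{xx}\,dt-\hat\Theta\,d\Lambda\,\hat\Theta^\top$. After the substitution $P\mapsto P+K$, it is a standard equation with a unique square integrable solution [18, Chapter 7]. If $z$ solves (6.1) with $h=0$ and $z_t=\eta\in\mathbb R^n$, then

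$$\eta\cdot P_t\eta=\mathbb E_t\Big[z_{t_1}\cdot P_{t_1}z_{t_1}+\int_t^{t_1}z\cdot dK\,z\Big].$$

Let $\rho_\delta$ be the supremum in (3.1). Lemma 2.2(1), applied conditionally, gives in the supremum norm

$$\|P\|\lesssim M_0+1+\rho_\delta(1+\|\hat P\|)^2,\qquad\|P-P'\|\lesssim\rho_\delta\big(1+\|\hat P\|+\|\hat P'\|\big)\|\hat P-\hat P'\|.$$

Hence $\hat P\mapsto P$ is a contraction on a suitable ball for some $\delta>0$ that is independent of $t_1$. By Step 2, finitely many such steps lead from $T$ to $0$. ∎

We can now state our main result.

**Theorem 6.5 (No-Gap Conditions for Controlled Diffusions).** *Let $\bar u$ be an extremal of (1.1) that satisfies (ADC), for instance by Theorem 5.1 or Corollary 5.2. If $\bar u$ is a local minimizer, then*

$$\mathbb E\Big[z_T\cdot\Phi_{xx}z_T+\int_0^Tz\cdot H_{xx}z\,dt+\int_0^T(2S^\top z+v)\cdot d\Lambda\,v\Big]\ge0\tag{6.9}$$

*for all $h=\int_0^\cdot d\Lambda\,v\in\mathcal K$, where $z$ solves (6.1) with $\eta=0$. Moreover, the following are equivalent:*

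1. *The quadratic growth condition (4.3) holds for some $c,\varepsilon>0$.*
2. *The left-hand side of (6.9) is bounded below by a positive multiple of $\mathbb E\int_0^Tv\cdot d\Lambda\,v$.*
3. *The Riccati equation (R) has a bounded solution on $[0,T]$.*

*In this case, $\bar u$ is also a strong local minimizer: there is an $\varepsilon'>0$ such that quadratic growth holds for all $u\in C$ with $\sup_t|X_t-\bar X_t|\le\varepsilon'$ almost surely.*

*Proof.* Everything except the last sentence follows from Theorem 4.5, Lemma 6.2 and Proposition 6.4.

Assume (1) and $\xi^*\le\varepsilon'$. Split $u$ at the first time at which $A^u$ reaches $\varepsilon$, or at $T$ if there is none. Put $a':=\|A_T^{u'}\|_2$ and $a'':=\|A_T^{u''}\|_2$. Then $\mathbb P(E)^{1/2}\le a'/\varepsilon$, and Lemma 6.3 gives $\iota+\|\xi''\|_S\lesssim\varepsilon'a'/\varepsilon$. By (6.5) and (6.6),

$$|I(u'')-I(\bar u)-\mathcal E(u'')|\lesssim\|\xi''\|_S\big(\|\xi''\|_S+a''\big).$$

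We combine this with Lemma 6.3 and with (4.3) for $u'$. For $\varepsilon'\le\varepsilon$, the result is

$$I(u)-I(\bar u)\ge\frac c2(a')^2+\mathcal E(u'')-O(\varepsilon'/\varepsilon)\,a'(a'+a'').$$

Since $(a'')^2\lesssim\mathcal E(u'')$ and $\|A_T^u\|_2\le a'+a''$, the claim follows for small $\varepsilon'$. ∎

### 6.3. Sensitivity with Respect to the Initial State

Peng's second adjoint state only gives a second-order upper bound for the value function, see [18, Chapter 5]. The curvature term in (R) supplies the exact correction.

**Theorem 6.6.** *Suppose that the equivalent conditions of Theorem 6.5 hold. With $\varepsilon$ from (4.3), let $V(\eta):=\inf\{I(\eta,u)\mid u\in C,\ A^u_T\le\varepsilon\}$. Then*

$$V(\eta)=V(0)+p_0\cdot\eta+\tfrac12\eta\cdot P_0\eta+o(|\eta|^2).$$

*If $u_\eta$ is admissible in this infimum and attains it up to $o(|\eta|^2)$, then $\|h^{u_\eta}-h_\eta\|_S=o(|\eta|)$.*

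*Proof.* It suffices to consider a sequence along which $\tau:=|\eta|\to0$ and $\eta/\tau\to\eta_0$. Lemma 3.6 for $h_{\eta_0}$, together with (6.3), (6.4) and (6.7), proves "$\le$" in the expansion.

Write $u=u_\eta$ and $A=A^u_T$. We have $I(\eta,u)\le I(\eta,\bar u)+o(\tau^2)$. So Lemma 6.3 with $\vartheta=0$ and (4.3) give $\|A\|_2=O(\tau)$. Since $\int_0^\infty2r\,\mathbb P(A\ge r)\,dr=\mathbb EA^2$, there is an $r\in[\tau,\sqrt\tau]$ with

$$r^2\,\mathbb P(A\ge r)=O\big(\tau^2/|\log\tau|\big).$$

Split $u$ at the time at which $A^u$ reaches $r$, so that $u'=u^{[r]}$. Then

$$\iota^2\le\mathbb P(E)^{1/2}\|(\xi')^*\|_4^2=O\big(\mathbb P(E)^{1/2}\,r\,\tau\big)=o(\tau^2).$$

Lemma 6.3 and (4.3) now yield

$$I(\eta,u)\ge I(\eta,u')+\frac c4\|A_T^{u''}\|_2^2-o(\tau^2).\tag{6.10}$$

For $u'$, the remainder in (6.3) is $O(r\tau^2)$. In particular, $\mathcal E(u')=O(\tau^2)$. As $r\to0$, Proposition 3.5 provides $h\in\mathcal K$ with $\frac12Q(h)\le\mathcal E(u')+o(\tau^2)$ and $\|h^{u'}-h\|_S=o(\tau)$. Therefore,

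$$
\begin{aligned}
I(\e,u')-V(0)-p_0\cdot\eta&\ge\tfrac12\big(Q(h)+\Gamma(\eta,h)\big)-o(\tau^2)\\
&=\tfrac12\eta\cdot P_0\eta+\tfrac12\big(Q(h-h_\eta)+J''(h-h_\eta)^2\big)-o(\tau^2),
\end{aligned}
$$

where the first term is $I(\eta,u')$. With (6.10), this proves "$\ge$". Comparing with the upper bound, we get $Q(h-h_\eta)+\|A_T^{u''}\|_2^2=o(\tau^2)$. This implies the last assertion. ∎

### 6.4. The Choice of Neighborhoods and an Example

**Remark 6.7.** A local minimizer of (1.1) with respect to the distance $\|A_T^u\|_2$ is automatically global. Indeed, let $u\in C$ and $s>0$, and partition $\Omega$ into finitely many $E_j\in\mathcal F_s$ of small probability. Replacing $\bar u$ by $u$ on one set $(s,T]\times E_j$ does not lower the cost. These cost increments add up, so the replacement on all of $(s,T]\times\Omega$ does not lower it either. Now let $s\to0$. A local theory thus needs neighborhoods that are uniform in the sample point, as in (4.3) and (4.4).

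**Example 6.8.** Let $U=[-1,1]$, $g=0$, $dX=u\,dt$, $x_0=0$ and $\bar u:=-\operatorname{sgn}W$. For $\nu>0$, consider

$$I(u)=\mathbb E\Big[\int_0^TW_tu_t\,dt-\frac\nu2(X_T-\bar X_T)^2\Big].$$

Then $p=0$ and $\varphi=-W$. Thus $\bar u$ is an extremal for every $\nu$, and its classical critical cone is $\{0\}$. By Corollary 5.2, $\Lambda=2L$ with the Brownian local time $L$. The form in (6.9) is

$$\mathbb E\Big[2\int_0^Tv^2\,dL-4\nu\Big(\int_0^Tv\,dL\Big)^2\Big].\tag{6.11}$$

For $Y:=-P$, equation (R) reads $Y_t=\nu+2\mathbb E_t\int_t^TY^2dL$. A bounded solution exists if and only if the increasing Picard iterates starting from $\nu$ remain bounded. These iterates are continuous functions of $(t,W_t)$, and they are largest at $W_t=0$. Inserting the heat kernel and rescaling time by $2\nu^2$, we find that (R) has a bounded solution precisely if

$$y(s)=1+\frac1{\sqrt\pi}\int_0^s\frac{y(r)^2}{\sqrt{s-r}}\,dr\tag{6.12}$$

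has a bounded solution on $[0,2\nu^2T]$. Let $t^*$ be the supremum of the existence times of (6.12). Since $\mu\ge0$ for one value of $\nu$ implies $\mu>0$ for all smaller values, Theorem 6.5 gives the following.

- If $2\nu^2T<t^*$, then $\bar u$ is a strong local minimizer with quadratic growth.
- If $2\nu^2T>t^*$, then $\bar u$ is not a local minimizer.

Both cases occur, because $\pi/64\le t^*\le1/\pi$. The lower bound holds since the iterates for (6.12) stay below $2$ on $[0,\pi/64]$. The upper bound follows from (6.11) with $v=1$, using $\mathbb EL_T=\sqrt{2T/\pi}$ and $\mathbb EL_T^2=T$.

For every $\nu>0$, the pathwise form inside the expectation in (6.11) is indefinite on the event $\{L_T>1/(2\nu)\}$, which has positive probability. So the pathwise second-order condition fails even when $\bar u$ is optimal.

Finally, take $h\in\mathcal K$ with $h=0$ on $[0,T/2]$ and $h_T\ne0$, and multiply it by independent, symmetric, $\mathcal F_{T/2}$-measurable signs. The resulting sequence converges weakly to zero in $\mathcal K$, while $J''$ keeps the value $-\nu\,\mathbb Eh_T^2<0$. The lower semicontinuity required in [7, Theorem 4.4] therefore fails.

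## 7. Conclusion

Non-degenerate noise turns the curvature of an arbitrary compact control constraint into a quadratic form. For stochastic bang-bang controls, local time takes over the role of the switching times, and the solvability of (R) is the Jacobi condition.

Our results require the control to act on the drift only and (ADC) to hold uniformly in the sample point. In particular, they complement the deterministic theory and do not contain it, since $\Lambda$ has jumps there. Controls in the diffusion coefficient, singular arcs, and switching functions whose noise degenerates on the switching set remain open.

## References

1. A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434, 2026.
2. A. A. Agrachev, G. Stefani, and P. Zezza, *Strong optimality for a bang-bang trajectory*, SIAM J. Control Optim. 41 (2002).
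3. O. V. Aryasova and A. Yu. Pilipenko, *On properties of a flow generated by an SDE with discontinuous drift*, Electron. J. Probab. 17 (2012).
4. J. F. Bonnans and F. J. Silva, *First and second order necessary conditions for stochastic optimal control problems*, Appl. Math. Optim. 65 (2012).
5. E. Casas, D. Wachsmuth, and G. Wachsmuth, *Sufficient second-order conditions for bang-bang control problems*, SIAM J. Control Optim. 55 (2017).
6. R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl. 126 (2016).
7. C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim. 28 (2018); arXiv:1707.07579.
8. A. M. Davie, *Uniqueness of solutions of stochastic differential equations*, Int. Math. Res. Not. (2007).
9. C. Dellacherie and P.-A. Meyer, *Probabilities and Potential B*, North-Holland, 1982.
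10. N. Fournier and J. Printems, *Absolute continuity for some one-dimensional processes*, Bernoulli 16 (2010).
11. H. Frankowska, H. Zhang, and X. Zhang, *First and second order necessary conditions for stochastic optimal controls*, J. Differential Equations 262 (2017).
12. K. Lê, *A stochastic sewing lemma and applications*, Electron. J. Probab. 25 (2020).
13. N. P. Osmolovskii and H. Maurer, *Applications to Regular and Bang-Bang Control*, SIAM, 2012.
14. S. Peng, *A general stochastic maximum principle for optimal control problems*, SIAM J. Control Optim. 28 (1990).
15. D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
16. J. Sun, J. Xiong, and J. Yong, *Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls*, Ann. Appl. Probab. 31 (2021).
17. D. Wachsmuth and G. Wachsmuth, *Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$*, J. Nonsmooth Anal. Optim. 3 (2022).
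18. J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, 1999.
19. H. Zhang and X. Zhang, *Pointwise second-order necessary conditions for stochastic optimal controls, Parts I and II*, SIAM J. Control Optim. 53 (2015) and 55 (2017).
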